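\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\divv{\operatorname{div}}
\def\dist{\operatorname{dist}}
\def\R{\mathbb R}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cS{\mathcal S}
\def\cW{\mathcal W}
\def\bu{\mathbf u}
\def\bv{\mathbf v}

\begin{document}

\begin{center}
\bf A DIFFUSION COEFFICIENT OF FINITE CONTRAST THAT HIDES A BALL\\ FROM ALL OUTSIDE OBSERVATIONS IN THREE DIMENSIONS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}

{\small {\bf Abstract:} We ask whether the diffusion matrix of an elliptic PDE can be identified from observations on a subdomain if every source may be applied. For bounded measurable coefficients of sufficiently large, but finite, contrast in three dimensions the answer is negative. We construct a {\it scalar} coefficient on a spherical shell, bounded above and below by positive constants, such that every solution of the homogeneous equation in the outer ball is constant on the inner ball. The matrix on the inner ball can then be changed at will without changing the solution outside the shell, for any source and any boundary data. The proof realizes a space with a locally supported basis exactly, by means of a multiscale resistor network.}

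\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded domain. We are concerned with recovering the symmetric matrix $Q$ in
\begin{equation}\label{pde}
-\divv(Q\nabla u)=f \mbox{ in }\Omega,\qquad u=0\mbox{ on }\partial\Omega
\end{equation}
when $u$ is observed only on an open set $\Omega_{\rm obs}\Subset\Omega$. All that is known in advance is that $Q$ is measurable, with eigenvalues between two positive constants $\underline q$ and $\overline q$.

For observations on the whole domain, Hinze and Quyen \cite{HQ} treated this class by a convex energy functional. They proved convergence to the minimum norm solution without any smoothness of $Q$, and at the end of their paper they proposed a version of the functional for data on $\Omega_{\rm obs}$. This leaves the question whether such data contain the matrix outside $\Omega_{\rm obs}$ at all, even if every source $f$ is available.

By reciprocity, these data consist of all solutions driven from $\Omega_{\rm obs}$, each known on the whole of $\Omega$. A sufficiently rich family of solutions allows a reconstruction of regular coefficients \cite{BU}, and richness is supplied by the Runge property, which is dual to unique continuation \cite{Lax}. Unique continuation holds for Lipschitz matrices \cite{GL}, and for measurable ones in the plane \cite{Al}. In three dimensions it fails for H\"older matrices, by the examples of Pli\'s, Miller, Mandache and Filonov \cite{Pl,Mi,Ma,Fi}. Each of these examples is built around one exceptional solution, and does not prevent other solutions from probing the medium. Daud\'e, Kamran and Nicoleau \cite{DKN} used such an example to obtain non-uniqueness in the anisotropic Calder\'on problem with partial data.

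A whole region is hidden by the cloaks of Greenleaf, Lassas and Uhlmann \cite{GLU}. These are anisotropic and degenerate, so they lie outside the admissible class. Their uniformly elliptic regularizations \cite{KSVW} hide the region only approximately, and the contrast tends to infinity as the error tends to zero.

Here we show that a region can be hidden {\it exactly, at finite contrast, by a scalar coefficient}. There is a uniformly elliptic equation $\divv(a\nabla u)=0$ in the unit ball of $\R^3$, with measurable $a$, all of whose solutions are constant on the ball of radius $1/2$ (Theorem \ref{main}). Consequently the identification problem is not uniquely solvable once $\overline q/\underline q$ exceeds an absolute constant (Theorem \ref{inverse}). This includes non-uniqueness in Calder\'on's problem for bounded measurable scalar conductivities in three dimensions, in contrast with the planar and Lipschitz cases \cite{AP,CR}. We claim no priority for non-uniqueness as such. The point is that one fixed shell hides every interior from every experiment. Our contrast is large and not explicit, and we do not assert that the shell itself is invisible.

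The proof produces a partition of unity whose span contains the harmonic extensions of all data on the inner surface of the shell. Its starting point is the exponentially decaying basis of M\aa lqvist and Peterseim \cite{MP}; see \cite{HP} for faster decay. We remove the tails of this basis completely by tuning the medium, which is a network of resistors in a weakly conducting background. That wires in three dimensions can produce non-local interactions in a limit of infinite contrast is known from Camar-Eddine and Seppecher \cite{CS}. At finite contrast the background leaks, and we cancel the leak by adjusting nearby resistors, much as a load is resolved by stresses in a rigid framework \cite{Co}. The device that makes this possible is a set of extra nodes which store, at every scale, a damped copy of the neighbouring potentials. A parabolic result in a similar spirit is the total dissipator of Hess-Childs and Rowan \cite{HR}. None of the results just cited is needed in the proofs.

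Section \ref{setting} states the theorems and reduces them to an energy inequality. Section \ref{disc} introduces a discrete model, and Section \ref{basis} constructs its local basis. Section \ref{net} builds the networks, and Section \ref{real} turns them into a scalar coefficient. The proof is completed in Section \ref{end}.

\section{Problem setting and preliminaries}\label{setting}

\subsection{Notations}

We write $B(x,r)$ for an open ball and $B_r:=B(0,r)$. A measurable symmetric matrix field $Q$ is {\it $\lambda$-elliptic} if $\lambda^{-1}I\preceq Q\preceq\lambda I$ a.e. It is {\it uniformly elliptic} if this holds for some $\lambda$. The admissible set $\mathcal Q_{ad}$ consists of the measurable symmetric $Q$ on $\Omega$ with $\underline qI\preceq Q\preceq\overline qI$ a.e. Equations are understood in the weak sense.

\subsection{Direct and inverse problems}

\begin{theorem}\label{main}
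Let $0<\sigma<1$ and $\lambda\ge1$. There is $\Lambda=\Lambda(\sigma,\lambda)$ such that for every $\lambda$-elliptic $Q_0$ on $B_1\subset\R^3$ there is a measurable function $a:B_1\setminus B_\sigma\to[\Lambda^{-1},\Lambda]$, equal to $1$ near both spheres, with the following properties. Let $Q$ be any uniformly elliptic matrix on $B_1$ with $Q=aQ_0$ on $B_1\setminus B_\sigma$. Then:

{\rm(i)} every $w\in H^1_{\rm loc}(B_1)$ with $\divv(Q\nabla w)=0$ is constant on $B_\sigma$;

{\rm(ii)} for every $F\in L^2(B_\sigma)^3$, extended by zero, the equation $\divv(Q\nabla u)=\divv F$ has a solution $u\in H^1(B_1)$ with compact support in $B_1$.
\end{theorem}

Neither assertion is possible in the plane or for Lipschitz $Q$, because of unique continuation \cite{Al,GL}.

\begin{theorem}\label{inverse}
There is an absolute constant $\Lambda_0>1$ such that the following holds if $\overline q/\underline q\ge\Lambda_0$. For every ball $B(x,r)\Subset\Omega\subset\R^3$ there is a scalar $Q^\dag\in\mathcal Q_{ad}$, constant outside this ball, such that all $Q\in\mathcal Q_{ad}$ with $Q=Q^\dag$ outside $B(x,r/2)$ give the same solution of \eqref{pde} on $\Omega\setminus B(x,r)$. This is true for every $f\in H^{-1}(\Omega)$, and also for arbitrary Dirichlet data in $H^1(\Omega)$. If $f=0$ in $B(x,r)$, the solutions coincide on all of $\Omega$.
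\end{theorem}

Choosing the ball outside $\Omega_{\rm obs}$, we see that no method based on the data in $\Omega_{\rm obs}$ recovers every such admissible matrix. Sources placed in the hidden ball do not help.

\begin{proof}[Proof of Theorem \ref{inverse}]
Rescale the ball to $B_1$. Apply Theorem \ref{main} with $Q_0=I$ and $\sigma=1/2$, extend $a$ by $1$, and put $\Lambda_0:=\Lambda^2$ and $Q^\dag:=(\underline q\overline q)^{1/2}aI$. The solutions $u$ and $u^\dag$ for $Q$ and $Q^\dag$ satisfy $u-u^\dag\in H^1_0(\Omega)$ and
$$\divv\big(Q^\dag\nabla(u-u^\dag)\big)=\divv F,\qquad F:=(Q^\dag-Q)\nabla u.$$
By (ii) and uniqueness for the Dirichlet problem, $u-u^\dag$ is supported in $B_1$. If $f=0$ in $B_1$, then $F=0$ by (i).
\end{proof}

\subsection{Reduction to an energy inequality}

Let $\mathbb T^2:=(\R/8\mathbb Z)^2$ and $\cM:=\mathbb T^2\times(0,3)$. The last coordinate is denoted by $t$.

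\begin{theorem}\label{shell}
There is $\Lambda=\Lambda(\lambda)$ such that for every $\lambda$-elliptic $G$ on $\cM$ there is a measurable $a:\cM\to[\Lambda^{-1},\Lambda]$ with the following property. For each $v\in H^1(\cM)$ there is $\Pi v\in H^1(\cM)$ which equals $v$ on $\{t=0\}$, is constant on $\{t=3\}$, and satisfies
$$\int_\cM aG\nabla\Pi v\cdot\nabla\Pi v\le\int_\cM aG\nabla v\cdot\nabla v.$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Attaching a small handle to a ball gives a smooth solid torus $D$ with $B_\sigma\Subset D\Subset B_1$. Identify a compact outer collar of $\partial D$ in $B_1$ with $\overline\cM$, so that $\partial D$ becomes $\{t=0\}$. The energy of $Q_0$ becomes that of a matrix $G$ whose ellipticity depends only on $\sigma$ and $\lambda$. Take $a$ from Theorem \ref{shell} on the collar, and $a:=1$ elsewhere.

Let $u$ minimize $\int_{B_1}(Q\nabla u\cdot\nabla u-2F\cdot\nabla u)$ over $H^1(B_1)$. Replace $u$ by $\Pi u$ on the collar, and by the matching constant beyond it. This gives another minimizer. Minimizers are unique up to constants, so we may assume that $u=0$ beyond the collar. This proves (ii). If $w$ is as in (i), then $0=\int Q\nabla w\cdot\nabla u=\int F\cdot\nabla w$ for every $F\in L^2(B_\sigma)^3$, which proves (i).
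\end{proof}

The rest of the paper is the proof of Theorem \ref{shell}.

\section{Discretization}\label{disc}

\subsection{Chambers and tiles}

We divide $\cM$ into {\it chambers}. One is the slab $X_*:=\mathbb T^2\times(2,3)$, to which we assign the size $h_{X_*}:=1$. The others are the cubes
$$X=h\Big(\big(i+\tfrac j2+\tfrac14,\ j+\tfrac14,\ 1\big)+(0,1)^3\Big),\qquad h=h_X\in\{1,\tfrac12,\tfrac14,\dots\},\quad i,j\in\mathbb Z.$$
Their boundaries are the {\it walls}. Cubes of equal size form a brick pattern, and the horizontal coordinates of their sides are odd multiples of $h/4$. Hence two distinct chambers $X,Y$, with $h:=\max(h_X,h_Y)$, are in one of two positions. Either their distance is at least $h/8$, or they share a rectangle with sides at least $h/8$. In the second case they are {\it neighbours}. Then $h_X/h_Y\in\{\frac12,1,2\}$, and the ball of radius $h/16$ about the centre of the rectangle meets no third chamber. A chamber has at most $64$ neighbours.

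Let $N$ be a large power of two, $\ell_X:=h_X/N$, and $\delta:=\dist(\cdot,\partial X)$ in $X$. We divide $X$ into {\it tiles}. One tile is the {\it core} $O_X:=\{\delta>2\ell_X\}$, and we put $\rho_{O_X}:=2\ell_X$. For $j\ge0$, the {\it layer} $\{2^{-j}\ell_X<\delta<2^{1-j}\ell_X\}$ is divided into cubes $T$ of side $\rho_T:=2^{-j}\ell_X$. There are at most $CN^24^j$ of them.

Two tiles {\it of the same chamber} with a common two-dimensional face form an {\it edge} $e=TT'$. It is a {\it core edge} if it contains the core, and {\it ordinary} otherwise. For functions on the tiles we define
$$\cE(U,V):=\sum_{e=TT'}c_e(U_T-U_{T'})(V_T-V_{T'}),\qquad c_e:=\min(\rho_T,\rho_{T'}),$$
and $\cE(U):=\cE(U,U)$. We locate a cube at its centre and an edge at the centre of its face. The sum over the edges in a set $A$ is denoted by $\cE_A$.

A tile of layer $j$ reaches layer $j-1$, or the core if $j=0$, in at most three steps within layers $j$ and $j-1$. Repeating this, we fix a {\it path} of at most $3(j+1)$ edges from each tile to the core.

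\medskip
{\bf Conventions.} An estimate concerning a chamber and its neighbours is stated after the dilation that makes its size one, and then $\ell:=1/N$. Constants are independent of the chamber. They are independent of $N$ until $N$ is fixed in Lemma \ref{target}. A quantity is {\it moderate} if it is bounded by $CN^C$, and {\it tiny} if it is bounded by $Ce^{-cN}$ with $c>0$. In these two notions the constants may depend on an integer $M\ge3$, which will be chosen before $N$.

\subsection{Auxiliary results}

In each chamber take a partition of unity $(\varphi_T)$, with $\varphi_T$ supported within distance $\rho_T/8$ of $T$ and $|\nabla\varphi_T|\le C/\rho_T$. The interpolant $\overline U:=\sum U_T\varphi_T$ satisfies $\int_X|\nabla\overline U|^2\le C\cE_X(U)$. The chambers are coupled only through traces, by the definition
$$\cH:=\{U\mid \cE_X(U)<\infty\mbox{ for all }X,\ \overline U\in H^1_{\rm loc}(\cM)\}.$$
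Let $\cH^\circ$ consist of those $U\in\cH$ which vanish on all cores and have $\cE(U)<\infty$. Let $\cH^\circ(A)$ consist of its elements supported in $A$. The {\it residual} of $U$ is the functional $\cE(U,\cdot)$ on $\cH^\circ$.

We record some standard facts. If $U$ vanishes on the cores of the chambers meeting a set $A$, then
\begin{equation}\label{poinc}
\sum_{T\in A}\rho_T^3U_T^2\le C\ell^2\cE_{A^+}(U),
\end{equation}
where $A^+$ is the $C\ell$-neighbourhood of $A$. Indeed, $U_T^2\le C\rho_T^{-1/2}\sum c_e^{1/2}(d_eU)^2$, where $d_eU$ is the difference along $e$ and the sum runs over the path of $T$. An edge $e$ is used by at most $C(c_e/\rho)^2$ tiles of size $\rho\le Cc_e$, and summation gives \eqref{poinc}. It follows that $(\cH^\circ,\cE)$ is a Hilbert space.

Next, a cut-off at distance $\varepsilon\to0$ from $\partial X$ shows that
\begin{equation}\label{hardy}
w\in H^1(X),\quad w/\delta\in L^2(X)\quad\Longrightarrow\quad w\in H^1_0(X).
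\end{equation}
Thus $\cH$ contains every $U$ with $\sum_{T\subset X}\rho_TU_T^2<\infty$ for all $X$.

For a Lipschitz function $\eta$, define $\eta U$ by multiplying $U_T$ by the value $\eta_T$ at the centre of $T$; core values are left unchanged. By \eqref{hardy}, applied to $\overline{\eta U}-\eta\overline U$, this operation preserves $\cH$. By \eqref{poinc}, it is bounded on $\cH^\circ$ uniformly in $N$ if $|\eta|\le1$ and $|\nabla\eta|\le C/\ell$. If $U$ vanishes on the relevant cores, direct expansion gives
\begin{equation}\label{cacc}
\cE(\eta U)=\cE(U,\eta^2U)+\sum_{TT'\text{ ordinary}}c_{TT'}(\eta_T-\eta_{T'})^2U_TU_{T'}.
\end{equation}

Finally, let $Z,X$ be neighbours with common rectangle $\Gamma$. Define $S\in\cH$ by $S_T:=\rho_T$ in $Z$, $S_T:=-\rho_T$ in $X$, and $S_T:=0$ elsewhere. Let $V\in\cH^\circ$ be supported within distance $1/50$ of the centre of $\Gamma$, where the layers are flat. The sums $\sum\rho_T^2V_T$ over the $j$-th layer of $Z$ or of $X$ tend to $\int_\Gamma\overline V$, so telescoping gives
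\begin{equation}\label{flat}
\cE_Z(S,V)=-\int_\Gamma\overline V=-\cE_X(S,V).
\end{equation}
In particular, $S$ has zero residual there.

\begin{lemma}\label{decay}
Let $r:=10^{-3}$. Suppose that $U\in\cH$ has moderate energy and zero core values in the chambers meeting $B(x,2r)$. If its residual on $\cH^\circ(B(x,2r))$ has tiny norm, then $\cE_{B(x,r)}(U)$ is tiny.
\end{lemma}

\begin{proof}
After subtracting the Riesz representative of the residual, we may assume that the residual vanishes. Apply \eqref{cacc} with a cut-off that varies on an annulus of width $\ell$, and then \eqref{poinc}. For $E(s):=\cE_{B(x,s)}(U)$ and $r\le s\le3r/2$ we obtain $E(s)\le C(E(s+C\ell)-E(s))$. Hence $E(s)\le\frac{C}{C+1}E(s+C\ell)$, and we iterate this $cN$ times.
\end{proof}

The next lemma replaces a residual by a load that vanishes to high order on the walls.

\begin{lemma}\label{load}
Choose the unit of length so that $\ell=1$, and let $B(x,10)\Subset\cM$. Let $\nu\in(\cH^\circ)^*$ depend only on the values in $B(x,1)$. There are $\zeta\in\cH^\circ$ and a function $\xi$ on the non-core tiles, both supported in $B(x,10)$ and linear in $\nu$, such that
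$$\nu(V)=\cE(\zeta,V)+\sum_T\xi_TV_T\quad\mbox{for }V\in\cH^\circ,\qquad \cE(\zeta)+\sum_T\rho_T^{-2M}\xi_T^2\le C_M\|\nu\|^2.$$
\end{lemma}

\begin{proof}
Let $V_0$ be the orthogonal projection of $V$ onto $\cH^\circ(B(x,10))$, and put $\Theta^2:=\sum\rho_T^{2M}V_T^2$. All sums in this proof run over the non-core tiles in $B(x,10)$. Take a cut-off $\eta$ equal to $1$ on $B(x,1)$ and supported in $B(x,2)$. Put $p:=4M$ and $W:=\eta^pV$. By \eqref{cacc},
$$\cE(W)\le C\cE(V_0)^{1/2}\cE(W)^{1/2}+C\sum\rho_T^3\eta_T^{2p-2}V_T^2+C\Theta^2.$$
Sobolev's inequality for $\overline W$, together with $\sum_ec_e^3(d_eW)^6\le\cE(W)^3$, gives $\sum\rho_T^3W_T^6\le C\cE(W)^3$. Put $\alpha:=(p-1)/(3p)$ and $s:=3(2p+1-2M)/(2p-2)$. Since $s>2$, the sum $\sum\rho_T^s$ is bounded. H\"older's inequality yields
$$\sum\rho_T^3\eta_T^{2p-2}V_T^2\le\Big(\sum\rho_T^3W_T^6\Big)^{\alpha}\Theta^{2/p}\Big(\sum\rho_T^s\Big)^{2\alpha}\le C\cE(W)^{1-1/p}\Theta^{2/p}.$$
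Thus $\cE(W)\le C(\cE(V_0)+\Theta^2)$. As $\nu(V)=\nu(W)$, the number $\nu(V)$ is a functional of the pair $(V_0,(\rho_T^MV_T)_T)$ in a Hilbert space, of norm at most $C\|\nu\|$. Its Riesz representative in the closure of the set of such pairs gives $\zeta$ and $\xi$.
\end{proof}

\section{A local basis}\label{basis}

Put $(\cL U)_T:=\sum_{e=TT'}c_e(U_T-U_{T'})$. We call $U\in\cH$ {\it regular} if it vanishes outside finitely many chambers, $(\cL U)_T=O(\rho_T^M)$, and
\begin{equation}\label{reg}
\cE(U,V)=\sum_T(\cL U)_TV_T\quad\mbox{for all }V\in\cH.
\end{equation}
This says that no source sits on the walls. The sum converges absolutely, since $V_T=O(\rho_T^{-1/2})$. It suffices to check \eqref{reg} on $\cH^\circ$, because it always holds for the indicator of a tile. For a chamber $Z$ we set
$$\cF_Z(U,V):=\sum_{T\subset Z}(\cL U)_T(V_T-V_{O_Z}).$$

\begin{proposition}\label{phi}
For every $M\ge3$ and all large $N$ there are regular functions $\phi_X$ of moderate energy with the following properties.

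{\rm(i)} We have $\sum_X\phi_X=1$ and $(\phi_X)_{O_Y}=\delta_{XY}$. The function $\phi_X$ vanishes outside $X$ and its neighbours. If $X\ne X_*$, it also vanishes on the layers along $\{t=3\}$.

{\rm(ii)} The supremum of $\rho_T^{-M}|(\cL\phi_X)_T|$ over the non-core tiles is tiny.

{\rm(iii)} For each neighbour $Y$ of a chamber $Z$ there is a tile adjacent to $O_Z$ on which $\phi_Y\ge1/7$ and all $\phi_X$ with $X\ne Y,Z$ vanish.

{\rm(iv)} The form $\cF_Z$ is symmetric on the space $\cS_Z$ spanned by the restrictions of the $\phi_X$ to $Z$.
\end{proposition}

Note that $\cS_Z$ contains the constants and has dimension at most $65$.

\begin{proof}
{\it Step 1: truncation.} Let $\psi_X$ minimize $\cE$ on $\mathbf 1_{O_X}+\cH^\circ$. It has moderate energy and zero residual. The layers along $\{t=3\}$ are attached to the rest only through $O_{X_*}$. So $\psi_X$ is constant there, equal to its value on that core. We never change anything on these layers.

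By Lemma \ref{decay}, $\psi_X$ has tiny energy at distances between $3r$ and $8r$ from $X$. Let $\eta_X$ be a cut-off equal to $1$ up to distance $5r$ and to $0$ beyond $6r$. Then $\eta_X\psi_X$ has tiny residual. This follows from \eqref{poinc} and the identity
$$\cE(\eta\psi,V)-\cE(\psi,\eta V)=\sum_{TT'\text{ ordinary}}c_{TT'}(\eta_T-\eta_{T'})(\psi_{T'}V_T-\psi_TV_{T'})$$
for $\eta=\eta_X$, $\psi=\psi_X$ and $V\in\cH^\circ$.

The function $U_0:=1-\sum\eta_X\psi_X$ has zero core values and locally tiny residual. By Lemma \ref{decay}, it has tiny energy in every chamber. Take a partition of unity $(\chi_X)$ with $|\nabla\chi_X|\le C/h_X$ and $\chi_X$ supported within $6rh_X$ of $X$. The functions $\eta_X\psi_X+\chi_XU_0$ satisfy (i). Their residuals $\nu_X$ are tiny and sum to zero.

{\it Step 2: regularity.} Split every $\nu_X$ by one common partition of unity, subordinate to balls whose radius is the local value of $\ell$. Apply Lemma \ref{load} to each piece, and subtract the resulting functions $\zeta$ from the function of Step 1. The number of pieces is moderate. By linearity, the corrections sum to zero over $X$. We obtain regular functions $\phi_X$ satisfying (i) and (ii). Apart from the cores, $\phi_X$ and $\cL\phi_X$ are supported within $7rh_X$ of $X$.

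Let $Z,X$ be neighbours. Within distance $2r$ of the centre of their common rectangle $\Gamma$, only $\phi_X$ and $\phi_Z=1-\phi_X$ are non-zero. By \eqref{flat} and Lemma \ref{decay},
\begin{equation}\label{near}
\phi_X-\frac{2\ell_Z-S}{2\ell_Z+2\ell_X}\quad\mbox{has tiny energy within distance $r$ of that centre.}
\end{equation}
On layer $0$ of $Z$ the fraction is at least $1/6$. So (iii) holds with a tile next to the centre of $\Gamma$.

{\it Step 3: two functions at a wall.} Define the skew form
$$\omega_Z(U,V):=\sum_{T\subset Z}\big((\cL U)_TV_T-(\cL V)_TU_T\big).$$
For each ordered pair $(Z,X)$ of neighbours choose a {\it spot}: a ball of radius $10\ell_Z$ about a point of $\Gamma$ lying $100\ell_Z$ from its centre in a coordinate direction. Use opposite directions for $(Z,X)$ and $(X,Z)$. In units of $\ell_Z$, there are only three possible arrangements of tiles near a spot, whatever $N$ is. In these units we claim that $\omega_Z(\cdot,1)$ and $\omega_Z(\cdot,S)$ are linearly independent on the regular $\zeta\in\cH^\circ$ supported in the spot.

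For such $\zeta$, \eqref{reg} and \eqref{flat} give $\omega_Z(\zeta,S)=\cE_Z(\zeta,S)=-\int_\Gamma\overline\zeta$. Take $b\in\cH^\circ$ supported very near the centre of the spot, with $\int_\Gamma\overline b=1$. Finite combinations of evaluations are dense in $(\cH^\circ)^*$. After a cut-off we find such a combination $\nu'$, supported in the concentric unit ball and arbitrarily close to $\cE(b,\cdot)$. Apply Lemma \ref{load} to $\cE(b,\cdot)-\nu'$ and subtract the result from $b$. This gives a regular $\zeta_1$ with $\omega_Z(\zeta_1,S)\ne0$.

Next fix a small dyadic square of $\Gamma$ at the centre of the spot. Let $\nu_j(V)$ be the mean of $V$ over the tiles of layer $j$ of $Z$ facing this square, minus the corresponding mean in $X$. Both means differ from the mean trace by at most $C2^{-j/2}\cE(V)^{1/2}$, so $\|\nu_j\|\to0$. Lemma \ref{load} gives regular $\zeta^j$ with $\cE(\zeta^j)\to0$. Off the cores, $\cL\zeta^j=\nu_j-\xi^j$ with $\sum|\xi^j_T|\to0$. The weights of $\nu_j$ in $Z$ sum to one. Hence $\omega_Z(\zeta^j,1)\to1$ and $\omega_Z(\zeta^j,S)\to0$, and $\zeta_2:=\zeta^j$ with a large $j$ proves the claim.

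We fix $\zeta_1,\zeta_2$ independently of $N$ and return to the usual units. By \eqref{near} and (ii), for large $N$ some combination $\zeta$ of them, with moderate coefficients, satisfies
$$\omega_Z(\phi_X,\zeta)=1,\qquad \omega_Z(\phi_Z,\zeta)=0.$$
Also $\omega_X(\phi_Z,\zeta)=0$, since $\omega_X(\phi_Z,\zeta)+\omega_Z(\phi_Z,\zeta)=0$ by \eqref{reg}.

{\it Step 4: symmetry.} The form $\cF_Z$ vanishes if either argument is constant. Therefore (iv) is equivalent to
\begin{equation}\label{torque}
\omega_Z(\phi_X,\phi_Y)=0\quad\mbox{whenever }X\ne Z\ne Y.
\end{equation}
At present these numbers are tiny, by (ii). By the supports in Step 2, they vanish unless $X,Y,Z$ are pairwise neighbours.

At the spot of $(Z,X)$, put $\tau_Y:=-\frac12\omega_Z(\phi_X,\phi_Y)$ for each common neighbour $Y$. Add $\tau_Y\zeta$ to $\phi_Y$, and subtract $\sum_Y\tau_Y\zeta$ from $\phi_X$. These $\phi_Y$ vanished near the spot, and $\omega_Z(\zeta,\zeta)=\omega_X(\zeta,\zeta)=\omega_X(\phi_Z,\zeta)=0$. So the only effect on the numbers in \eqref{torque}, in any chamber, is to add $\tau_Y$ to $\omega_Z(\phi_X,\phi_Y)=-\omega_Z(\phi_Y,\phi_X)$.

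We do this at all spots simultaneously. Different spots do not interact. Those of $(Z,X)$ and $(Z,Y)$ each remove half of $\omega_Z(\phi_X,\phi_Y)$, so \eqref{torque} holds. The corrections are tiny and preserve (i)--(iii).
\end{proof}

By \eqref{reg}, the modified energy sees only core values when it is tested against $\phi_X$:
\begin{equation}\label{exact}
\sum_Z(\cE_Z-\cF_Z)(\phi_X,V)=\sum_ZK_{XZ}V_{O_Z}\quad\mbox{for }V\in\cH,\qquad K_{XZ}:=\sum_{T\subset Z}(\cL\phi_X)_T.
\end{equation}
It remains to reproduce $\cE_Z-\cF_Z$ by a diffusion coefficient when the first argument lies in $\cS_Z$.

\section{Networks}\label{net}

In this section and the next we fix a chamber $Z$ of size one. We write $\cE,\cF,\cS,O$ for $\cE_Z,\cF_Z,\cS_Z,O_Z$.

Give each tile $T$ a set of $n_T:=1+65\deg T$ {\it nodes}. A function $\bu$ on the nodes consists of its mean $U_T$ and its fluctuation $s_T$ on each tile. We measure $s_T$ by its root mean square $|s_T|$. We identify it isometrically with a family of vectors $s_{T,T'}\in\R^{65}$, one for each edge $TT'$. The tile means of a second function $\bv$ are denoted by $V$. For $e=TT'$ put
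$$|\bu|_e^2:=(U_T-U_{T'})^2+|s_T|^2+|s_{T'}|^2.$$
All node functions are assumed to satisfy $\sum c_e|\bu|_e^2<\infty$. A linear or bilinear form is {\it local at $e$} if it is bounded with respect to $|\cdot|_e$. Its norm then refers to this seminorm.

A {\it link} $b$ is a pair of nodes in the same tile or in adjacent tiles, and $d_b\bu$ is the difference of $\bu$ along it. A {\it network} is a family $\gamma$ of real numbers $\gamma_b$. It defines the form $\gamma(\bu,\bv):=\sum\gamma_b\,d_b\bu\,d_b\bv$. The reference network $\gamma^*$ has the conductances $c_{TT'}/(n_Tn_{T'})$ between tiles and $\rho_T/n_T^2$ within a tile. Thus
$$\gamma^*(\bu,\bu)=\cE(U)+\sum_TD_T|s_T|^2,\qquad D_T:=\rho_T+\sum_{e\ni T}c_e.$$
We set $\|\gamma\|:=\sup_b|\gamma_b|/\gamma_b^*$.

A symmetric form $\mathcal B_e$ local at $e=TT'$ is a symmetric matrix on the nodes of $T$ and $T'$ with zero row sums. Since all these nodes are linked, it is a network. Non-core tiles have bounded degree, and the core has degree at most $CN^2$. Hence
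\begin{equation}\label{norm}
\Big\|\sum_e\mathcal B_e\Big\|\le C\sup_{e\text{ ordinary}}\frac{\|\mathcal B_e\|}{c_e}+N^C\sup_{e\text{ core}}\|\mathcal B_e\|.
\end{equation}

\begin{lemma}\label{lift}
There are absolute constants $\theta\in(0,1)$ and $C_0$ with the following property. Put $\theta_e:=\theta$ on ordinary edges and $\theta_e:=N^{-C_0}$ on core edges. There are a network $\gamma^1$ with $\|\gamma^1-\gamma^*\|\le1/4$ and a linear map $U\mapsto\widehat U=(U,s(U))$ on $\cS$ such that
\begin{equation}\label{copy}
\gamma^1(\widehat U,\bv)=\cE(U,V),\qquad\sum_T\rho_T|s_T(U)|^2\le C\cE(U),\qquad|\widehat U|_e\le\frac2{\theta_e}|s_T(U)|
\end{equation}
for all $U\in\cS$, all $\bv$, and all $T\in e$.
\end{lemma}

\begin{proof}
We may assume that $\sum_{e\ni T}\theta_e^2\le1/4$ for every tile. Consider the equations
$$q_T(U)=\sum_{e=TT'}\theta_e^2\big(q_{T'}(U)+(U_{T'}-U_T)^2\big).$$
Adjacent values of $\rho_T$ differ at most by a factor two. So the Neumann series converges in the norm $\sum\rho_T|q_T|$. It gives non-negative quadratic forms $q_T$ on $\cS$ with $\sum\rho_Tq_T(U)\le C\cE(U)$.

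Since $\dim\cS\le65$, the summand belonging to $e=TT'$ equals $|s_{T,T'}(U)|^2$ for some linear map $s_{T,T'}:\cS\to\R^{65}$. This defines $s(U)$. Then $|s_T(U)|^2=q_T(U)$, and both inequalities in \eqref{copy} follow. By equality of the norms, there are linear maps $J_{T,T'}$ of norm at most one with
$$s_{T,T'}(U)=\theta_eJ_{T,T'}\big(s_{T'}(U),U_{T'}-U_T\big)\quad\mbox{for }U\in\cS.$$
For arbitrary $\bu$ define
$$\gamma^1(\bu,\bu):=\cE(U)+\sum_TD_T\sum_{e=TT'}\big|s_{T,T'}-\theta_eJ_{T,T'}(s_{T'},U_{T'}-U_T)\big|^2.$$
The squares vanish at $\widehat U$, which gives the identity in \eqref{copy}. Finally, $\gamma^1-\gamma^*$ is a sum of local forms of norm at most $3\theta_e(D_T+D_{T'})$. By \eqref{norm}, its norm is at most $1/4$ if $\theta$ is small and $C_0$ is large.
\end{proof}

The stored copies allow us to replace a long-range interaction by local ones. We write $\mathcal A\equiv\mathcal B$ if $\mathcal A(\widehat U,\bv)=\mathcal B(\widehat U,\bv)$ for all $U\in\cS$ and {\it all} $\bv$. The symmetrized product of two linear forms is denoted by $\mu\odot\mu'$.

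\begin{lemma}\label{local}
Let $T_0,\dots,T_n$ be a chain of distinct adjacent tiles. Let $\mu$ be local at an edge $e\ni T_0$ and $\mu'$ local at an edge $e'\ni T_n$. Then $\mu\odot\mu'$ is equivalent to a sum of $n+2$ symmetric forms, local at $e$, at $e'$ and at the edges of the chain. Each has norm at most $N^CC^n\|\mu\|\|\mu'\|$, where $C$ is absolute.
\end{lemma}

\begin{proof}
By \eqref{copy} and the Hahn--Banach theorem, a linear form local at an edge $\tilde e\ni T$ agrees on all $\widehat U$ with a linear form of $s_T$ alone. The norm grows at most by the factor $2/\theta_{\tilde e}$. The new form is local at every edge containing $T$. Moving along the chain, we obtain linear forms $\mu_i,\mu_i'$ of $s_{T_i}$ that agree with $\mu,\mu'$ on all $\widehat U$. At most four of the edges involved are core edges. With $\mu'_{n+1}:=\mu'$ we have
$$\mu\odot\mu'\equiv\mu\odot\mu_0'+\sum_{i=0}^n\mu_i\odot(\mu'_{i+1}-\mu'_i).$$
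Indeed, at $(\widehat U,\bv)$ the sum telescopes to $\frac12\mu(\widehat U)(\mu'-\mu_0')(\bv)$.
\end{proof}

\begin{lemma}\label{target}
The numbers $M$ and $N$ can be fixed as absolute constants so that there is a network $\gamma^0$ with $\|\gamma^0-\gamma^*\|\le1/2$ and
$$\gamma^0(\widehat U,\bv)=(\cE-\cF)(U,V)\quad\mbox{for all }U\in\cS\mbox{ and all }\bv.$$
\end{lemma}

\begin{proof}
Let $Y,Y'$ run over the neighbours of $Z$. With the tile $T$ of Proposition \ref{phi}(iii), put $\mu_Y(V):=(V_T-V_O)/(\phi_Y)_T$. This form is local at a core edge and has norm at most $7$. Every $U\in\cS$ equals $U_O+\sum\mu_Y(U)\phi_Y$. By Proposition \ref{phi}(iv), the symmetric form
$$\widetilde\cF:=2\sum_Y\mu_Y\odot\cF(\phi_Y,\cdot)-\sum_{Y,Y'}\cF(\phi_Y,\phi_{Y'})\,\mu_Y\odot\mu_{Y'},$$
acting on tile means, satisfies $\widetilde\cF(\widehat U,\bv)=\cF(U,V)$.

Expand each $V_T-V_O$ in $\cF(\phi_Y,V)$ along the path of $T$, and apply Lemma \ref{local} to all terms of $\widetilde\cF$. A tile of layer $j$ produces forms on edges with $c_e\ge2^{-j}/N$. Their total norm is at most $N^CC_1^j|(\cL\phi_Y)_T|$, where $C_1\ge1$ is absolute. The numbers $\cF(\phi_Y,\phi_{Y'})$ are tiny. By Proposition \ref{phi}(ii) and \eqref{norm}, we obtain a network $\beta\equiv\widetilde\cF$ with
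$$\|\beta\|\le C_Me^{-c_MN}N^C\sum_{j\ge0}8^jC_1^j2^{-jM}.$$
Fix $M$ with $2^M>8C_1$, so that all series converge absolutely. Then fix $N$ with $\|\beta\|\le1/4$, and put $\gamma^0:=\gamma^1-\beta$.
\end{proof}

From now on the graph of tiles has degree bounded by an absolute constant. Assign to each link $b$ one of its tiles, and let $\rho_b$ be the corresponding $\rho_T$. Let $d(\cdot,\cdot)$ denote the graph distance between tiles, or between the tiles assigned to links.

\begin{lemma}\label{comp}
There are absolute constants $\vartheta\in(0,1)$ and $C_2$ with the following property. Let $A$ be a symmetric matrix with $|A_{bb'}|\le\varepsilon\rho_b\vartheta^{d(b,b')}$. Then there is a network $\beta(A)\equiv\sum A_{bb'}\,d_b\odot d_{b'}$ with $\|\beta(A)\|\le C_2\varepsilon$. On these matrices, $A\mapsto\beta(A)$ is continuous for entrywise convergence.
\end{lemma}

\begin{proof}
Apply Lemma \ref{local} once and for all to each $d_b\odot d_{b'}$, along a shortest chain, and sum with the coefficients $A_{bb'}$. A given edge $e$ is used by at most $C^{n+1}$ pairs at distance $n$, and these satisfy $\rho_b\le2^{n+1}c_e$. Hence the form collected at $e$ has norm at most $C\varepsilon c_e\sum_n(C\vartheta)^n$. Choose $\vartheta$ small and use \eqref{norm}. Continuity follows by dominated convergence.
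\end{proof}

\section{Realization by a scalar coefficient}\label{real}

\begin{proposition}\label{coef}
There is $\Lambda=\Lambda(\lambda)$ such that for every $\lambda$-elliptic $G$ on $Z$ there exist a measurable $a:Z\to[\Lambda^{-1},\Lambda]$, averages $\langle v\rangle_T$ with respect to probability densities on $T$ bounded by $C\rho_T^{-3}$, and a linear map $E:\cS\to H^1(Z)$ with
$$E1=1,\qquad\langle EU\rangle=U,\qquad EU-\overline U\in H^1_0(Z),\qquad\int_Z|\nabla EU|^2\le C\cE(U),$$
such that
\begin{equation}\label{realize}
\int_ZaG\nabla EU\cdot\nabla v=(\cE-\cF)(U,\langle v\rangle)\quad\mbox{for all }U\in\cS,\ v\in H^1(Z).
\end{equation}
The constant $C$ depends only on $\lambda$.
\end{proposition}

\begin{proof}
We choose first a small negative power of two $g$, and then $\Lambda$. In Steps 1--4, constants $C$ depend only on $\lambda$, while constants $C_g$ may also depend on $g$.

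{\it Step 1: geometry.} To each node $i$ of a tile $T$ we assign a connected smooth domain $P_i\Subset T$, its {\it grain}. To each link $b=ij$ we assign a right circular cylinder $R_b$, its {\it resistor}, lying in the tiles of $i$ and $j$. We require the following.
\begin{itemize}
\item The grains have disjoint closures, and so have the resistors. The closure of $R_b$ meets the closed grains only in its end discs, which lie inside flat parts of $\partial P_i$ and $\partial P_j$.
\item The grains fill at least half of every cube of the grid of mesh $g\rho_T$ in $T$.
\item Up to similarity, only finitely many arrangements occur in a tile and the tiles touching it.
\end{itemize}
To achieve this, place a short thin resistor across the common face for each link between two tiles, and one inside the tile for each other link. In each tile, join the ends belonging to one node by a tree. In three dimensions these trees can be taken disjoint; this is the step that has no planar counterpart. Thicken them slightly. The rest of the tile remains connected, so one grain can be enlarged to fill all of it but an arbitrarily small volume. There are finitely many local patterns of tiles, and we make one choice for each.

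Grains and resistors are called {\it bodies}. The rest of $Z$ is the {\it background}. Let $\kappa_b$ be the minimum of $\int_{R_b}G\nabla\pi\cdot\nabla\pi$ over the functions $\pi$ equal to $0$ and $1$ on the two ends. Then $C_g^{-1}\le\kappa_b/\rho_b\le C_g$. For $\gamma$ in $\mathcal K:=\{\gamma\mid\|\gamma-\gamma^*\|\le3/4\}$ put
$$a:=\Lambda\mbox{ on the grains},\qquad a:=\gamma_b/\kappa_b\mbox{ on }R_b,\qquad a:=\Lambda^{-1}\mbox{ on the background}.$$
On the resistors $C_g^{-1}\le a\le C_g$. We use the scalar product $(F,F')_a:=\int_ZaGF\cdot F'$ and its norm $\|\cdot\|_a$. All estimates are uniform in $\gamma\in\mathcal K$.

{\it Step 2: the effective form.} Choose a partition of unity $(\pi_i)$ as follows. The function $\pi_i$ equals $1$ on $P_i$, equals the minimizing potential on the resistors attached to $P_i$, and vanishes on all other bodies. It is supported within a bounded graph distance of its tile $T$, and $\int|\nabla\pi_i|^2\le C_g\rho_T$. To get such functions, take bounded local extensions $\tilde\pi_i$, and add $(1-\sum\tilde\pi_i)\varphi_T$ to one node of each tile.

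Put $\mathcal I\bu:=\sum u_i\pi_i$. Expanding local differences along links, we can write
$$\nabla\mathcal I\bu=\sum_b(d_b\bu)F_b.$$
Here $F_b$ is the gradient of the minimizing potential on $R_b$, and vanishes on all other bodies. It is independent of $\gamma$, is supported within a bounded graph distance of $b$, and satisfies $\int|F_b|^2\le C_g\rho_b$.

Let $\cW$ be the space of $w\in H^1(Z)$ with mean zero on every grain. Let $\mathcal P$ be the $(\cdot,\cdot)_a$-orthogonal projection onto the closed space $\nabla\cW$. Then
\begin{equation}\label{eff}
\big((1-\mathcal P)\nabla\mathcal I\bu,\nabla\mathcal I\bv\big)_a=\gamma(\bu,\bv)+\sum_{b,b'}A^\gamma_{bb'}\,d_b\bu\,d_{b'}\bv,
\end{equation}
with the symmetric matrix
$$A^\gamma_{bb'}:=\Lambda^{-1}\int_{\rm background}GF_b\cdot F_{b'}-(\mathcal PF_b,F_{b'})_a.$$

{\it Step 3: the leak is small and decays fast.} For $w\in\cW$, the integral $\int_{R_b}GF_b\cdot\nabla w$ depends only on the traces of $w$ on the ends of $R_b$. By the trace and Poincar\'e inequalities on the two grains, it is at most $C_g(\rho_b/\Lambda)^{1/2}\|\nabla w\|_a$ in modulus. The background part of $(F_b,\nabla w)_a$ has the same bound. Hence
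\begin{equation}\label{small}
\|\mathcal PF_b\|_a^2\le C_g\rho_b/\Lambda.
\end{equation}

Now let $\nabla w=\mathcal PF_b$ with $w\in\cW$, and put $m_T:=\int_TaG\nabla w\cdot\nabla w$. Let $m_T^+$ be the maximum of $m_{T'}$ over $d(T,T')\le k$, where $k$ is a sufficiently large absolute constant. We claim that
\begin{equation}\label{contract}
m_T\le(Cg+C_g\Lambda^{-1/2})\,m_T^+\quad\mbox{if }d(T,b)>2k.
\end{equation}

Write $w=w_1+w_2+w_3$ as follows. The function $w_1$ is a sum of extensions of the $w|_{P_i}$, each supported near its grain and vanishing on the other grains. The function $w_2$ is a sum of extensions of the $(w-w_1)|_{R_{b'}}$, obtained by radial reflection and a cut-off. Each vanishes on all other bodies, because $w-w_1$ is zero on the ends. Thus $w_3$ vanishes on all bodies.

By Poincar\'e's inequality, the Dirichlet integral of each extension is at most $C_g$ times that on its own body. Outside that body, the extension lives where $a$ is at most $C_g/\Lambda$ times its value on the body. So, for the extensions near $T$, these outer parts have total energy at most $C_g\Lambda^{-1}m_T^+$.

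Let $\eta$ be a cut-off equal to $1$ on $T$ and supported within $\rho_T/8$ of $T$. Let $w'\in\cW$ be the sum of $\eta w_3$ and the extensions belonging to the bodies that meet $T$. Define $\chi:=1$ on these bodies, $\chi:=0$ on the other bodies, and $\chi:=\eta$ on the background. Then
$$\|\nabla w'-\chi\nabla w-w_3\nabla\eta\|_a^2\le C_g\Lambda^{-1}m_T^+.$$
The function $w_3$ vanishes on half of every grid cube, and it lives where $a$ is constant. Poincar\'e's inequality on the grid cubes therefore gives
$$\|w_3\nabla\eta\|_a^2\le Cg^2(1+C_g\Lambda^{-1})m_T^+.$$
If $d(T,b)>2k$, then $(\nabla w,\nabla w')_a=(F_b,\nabla w')_a=0$. Since $\chi\ge0$ and $\chi=1$ on $T$, we obtain \eqref{contract}.

Fix $g$ so small that the factor in \eqref{contract} is at most $(\vartheta/2)^{2k}$ for all large $\Lambda$. Iteration and \eqref{small} give $m_T\le C_g\Lambda^{-1}\rho_b(\vartheta/2)^{2d(T,b)}$. As $\rho_{b'}\le2^{d(b,b')}\rho_b$, we conclude that
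$$|A^\gamma_{bb'}|\le C_g\Lambda^{-1/2}\rho_b\,\vartheta^{d(b,b')}.$$

{\it Step 4: tuning.} Fix $\Lambda$ so large that $\Lambda^{-1}\le a\le\Lambda$ and that Lemma \ref{comp} gives $\|\beta(A^\gamma)\|\le1/4$. Then $\gamma\mapsto\gamma^0-\beta(A^\gamma)$ maps $\mathcal K$ into itself. The set $\mathcal K$ is convex, and compact and metrizable in the product topology.

If $\gamma^n\to\gamma$ in this topology, the coefficients converge boundedly a.e. and stay uniformly positive. So the projections $\mathcal PF_b$ converge strongly in $L^2$, and $A^{\gamma^n}\to A^\gamma$ entrywise. The map is therefore continuous. By the Schauder--Tychonoff theorem it has a fixed point $\gamma$, and we take the corresponding $a$. By Lemma \ref{comp}, the form \eqref{eff} is equivalent to $\gamma+\beta(A^\gamma)=\gamma^0$.

{\it Step 5: the map $E$.} Put $EU:=\mathcal I\widehat U-w$, where $w\in\cW$ and $\nabla w=\mathcal P\nabla\mathcal I\widehat U$. For $v\in H^1(Z)$ let $\bv$ consist of its means on the grains, and let $\langle v\rangle$ be the tile means of $\bv$. By Poincar\'e's inequality $\bv$ has finite energy, and $v-\mathcal I\bv\in\cW$. Hence
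$$(\nabla EU,\nabla v)_a=\big((1-\mathcal P)\nabla\mathcal I\widehat U,\nabla\mathcal I\bv\big)_a=\gamma^0(\widehat U,\bv).$$
By Lemma \ref{target} this is \eqref{realize}.

The identities $E1=1$ and $\langle EU\rangle=U$ and the gradient bound follow from \eqref{copy}. Finally, Poincar\'e's inequality on adjacent tiles and \eqref{hardy} give
\begin{equation}\label{trace}
v-\overline{\langle v\rangle}\in H^1_0(Z)\quad\mbox{for all }v\in H^1(Z).
\end{equation}
Taking $v=EU$ completes the proof.
\end{proof}

\section{Proof of the energy inequality}\label{end}

\begin{proof}[Proof of Theorem \ref{shell}]
Apply Proposition \ref{coef} in every chamber. Dilations preserve ellipticity, so this defines $a:\cM\to[\Lambda^{-1},\Lambda]$ with a single $\Lambda$. Define $\Phi_X:=E\phi_X$ chamber by chamber. It has the same traces on the walls as $\overline{\phi_X}$. Hence $\Phi_X\in H^1(\cM)$, and its trace on $\{t=3\}$ vanishes unless $X=X_*$. It is supported in $X$ and its neighbours. With $\mu_X(v):=\langle v\rangle_{O_X}$ we have, in the original units,
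$$\sum_X\Phi_X=1,\qquad\mu_Y(\Phi_X)=\delta_{XY},\qquad\int_\cM\big(|\nabla\Phi_X|^2+h_X^{-2}\Phi_X^2\big)\le Ch_X.$$
For $v\in H^1(\cM)$, \eqref{trace} shows that $\langle v\rangle\in\cH$. So \eqref{realize} and \eqref{exact} give
\begin{equation}\label{final}
\int_\cM aG\nabla\Phi_X\cdot\nabla v=\sum_ZK_{XZ}\,\mu_Z(v),
\end{equation}
where the sum is finite.

Put $\Pi v:=\sum_X\mu_X(v)\Phi_X$. On a chamber $Z$,
$$\Pi v-\mu_Z(v)=\sum_X\big(\mu_X(v)-\mu_Z(v)\big)\Phi_X,$$
and $|\mu_X(v)-\mu_Z(v)|^2\le Ch_Z^{-1}\int_{X\cup Z}|\nabla v|^2$ for neighbours $X$. Since $t$ is comparable to $h_Z$ on $Z$, Poincar\'e's inequality and summation yield
$$\int_\cM\big(|\nabla\Pi v|^2+t^{-2}|v-\Pi v|^2\big)\le C\int_\cM|\nabla v|^2.$$
Thus $\Pi$ is a bounded projection on $H^1(\cM)$, and $z:=v-\Pi v$ has zero trace on $\{t=0\}$. On $\{t=3\}$ the trace of $\Pi v$ is the constant $\mu_{X_*}(v)$.

Choose $z_n\to z$ in $H^1(\cM)$ with $z_n=0$ near $\{t=0\}$. The functions $z_n-\Pi z_n$ also tend to $z$ and vanish near $\{t=0\}$, and every $\mu_Z$ vanishes on them. Only finitely many $\Phi_X$ meet the support of each. By \eqref{final}, they are orthogonal to $\Pi v$ in energy. In the limit $\int_\cM aG\nabla\Pi v\cdot\nabla z=0$, so
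$$\int_\cM aG\nabla v\cdot\nabla v=\int_\cM aG\nabla\Pi v\cdot\nabla\Pi v+\int_\cM aG\nabla z\cdot\nabla z.$$
This proves the theorem.
\end{proof}

{\bf Remark.} Large contrast enters in Steps 3 and 4 of Proposition \ref{coef}, and the coefficient obtained is discontinuous. We leave open whether Theorem \ref{inverse} holds for every ratio $\overline q/\underline q>1$, and whether the shell can be made H\"older continuous.

\end{document}
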